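\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\hz{\widehat z}
\def\hm{\widehat m}
\def\hth{\widehat\theta}
\def\tR{\widetilde R}
\def\cD{\mathcal{D}}
\def\one{\mathbf{1}}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator*\argmin{arg\,min}

\title{Optimally regularized two-layer neural networks:\\ The exact order of double descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether optimal regularization removes double descent from neural networks is disputed. Experiments suggest that it does, while upper bounds for two-layer ReLU networks have been read as evidence that it does not. We determine how large the effect can be for global minimizers under weight decay and Gaussian noise. With $n$ observations in dimension $d$, the optimally tuned in-sample risk at any width is at most $Cd\log n$ times the largest of the risk at any smaller width, the risk at infinite width, and the parametric rate. Nothing is assumed about the design or the regression function. The factor $d\log n$ is attained by a linear target, for every $d$ between $3$ and a power of $n$. The same factor governs the prediction risk under any input distribution on the ball, up to a nearly parametric remainder, when the networks in the two valleys have bounded norm. The main tool is a compression theorem: the infinitely wide fit is nearly reproduced at a width proportional to its own variance.
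\end{abstract}

\section{Introduction}
As a model grows, its risk may fall, rise, and fall again \citep{belkin2019reconciling}. The practical weight of this observation depends on whether it survives tuning. \citet{nakkiran2021optimal} proved that the optimal ridge penalty makes the risk monotone in certain isotropic linear models, found similar behavior in experiments with neural networks, and asked when optimal regularization removes double descent. \citet{wang2021nonasymptotic} argued that for two-layer ReLU networks it does not. They derived a risk bound for all widths, observed that the bound has two valleys even in fixed dimension, and concluded that double descent is intrinsic to these networks.

The shape of an upper bound cannot decide the matter. Indeed, \citet{yang2024nonparametric} showed that all sufficiently wide networks, suitably regularized, attain the minimax rate over the class in question up to a logarithm. A minimax result cannot decide it either. Double descent is a property of the risk curve of one regression problem, and that curve may oscillate far below its worst-case envelope. To control it, one must compare the true risks of different estimators on the same problem. None of these risks has a known formula, and at intermediate widths the estimator solves a nonconvex program.

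This paper carries out such a comparison and answers two questions:
\begin{itemize}
\item When weight decay is tuned optimally at each width, how far can the risk rise above the two valleys?
\item At which widths can the rise take place?
\end{itemize}

We work in the setting of \citet{wang2021nonasymptotic}. The data satisfy
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\ve_i,\quad i=1,\dots,n,
\end{equation}
with $x_i\in\R^d$ and independent standard Gaussian errors. Write $\widetilde x=(x^T,1)^T$ and $\sigma(u)=\max(u,0)$. A network with parameter $\theta=(a_k,w_k)_{k\le m}\in\Theta_m=(\R\times\R^{d+1})^m$ and its scaled variation norm are
\[
g(x;\theta)=\sum_{k=1}^ma_k\sigma(w_k^T\widetilde x),\qquad\nu(\theta)=\sum_{k=1}^m|a_k|\,\|w_k\|.
\]
Both layers are trained:
\begin{equation}\label{eq:opt}
\hth_{m,\lambda}\in\argmin_{\theta\in\Theta_m}\biggl\{\frac1{2n}\sum_{i=1}^n\bigl(y_i-g(x_i;\theta)\bigr)^2+\lambda\nu(\theta)\biggr\}.
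\end{equation}
The fitted functions are the same as under the weight decay penalty $\lambda\|\theta\|^2/2$ \citep{neyshabur2015search,wang2021nonasymptotic}.

Let $R(m)$ be the in-sample risk of \eqref{eq:opt} as an estimator of $f^*$, minimized over $\lambda$. It is constant for $m\ge n$, and we denote this value by $R(\infty)$. We measure double descent by the \emph{peak height}
\begin{equation}\label{eq:height}
H=\max_{m_0\le m}\frac{R(m)}{\max\{R(m_0),\,R(\infty),\,1/n\}}.
\end{equation}
A monotone or U-shaped curve has $H\le1$, while the elementary oracle inequality for least squares gives only $H\le Cn$. Our main result (Theorems~\ref{thm:peak} and \ref{thm:lower}) is that
\begin{equation}\label{eq:main}
\sup_{x_1,\dots,x_n,\,f^*}H\asymp d\log n.
\end{equation}
The upper bound holds for all $d$ and $n\ge3$, and the lower bound for large $n$ and $3\le d\le n^{1/100}$. Thus optimal weight decay does not always remove double descent, but in fixed dimension it always reduces the peak to a logarithm. Moreover, the peak is over once $m$ exceeds a multiple of $nR(\infty)\,d\log n$, apart from a lower-order term. Its position is therefore set by the accuracy of the wide network, and lies far below the interpolation threshold when that network is accurate. Theorem~\ref{thm:pred} gives the corresponding bound on the height for the prediction risk.

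The proof rests on the fact that a wide network can have small variance only if it is nearly narrow. Let $v$ be the sum of the variances of its $n$ fitted values. We show that the fit can be reproduced by $O(v)$ hidden units, with total squared error $O(vd\log n)$. Networks wider than this inherit the accuracy of the wide network. Networks narrower than this are too small to overfit by more than $O(vd\log n)$. The two ranges meet, and no width is left at which a higher peak could occur.

\subsection{Related work}
Exact risk curves, including the effect of optimal ridge penalties, are known for linear and random feature models \citep{hastie2022surprises,mei2022generalization}. \citet{chen2021multiple} showed that the curve of unregularized linear regression can be given any number of peaks by choosing the features. For trained networks, \citet{yu2025double} extended the bounds of \citet{wang2021nonasymptotic} to greater depth and proved double descent of the error under a prescribed schedule of penalties. The ascent there is caused by the shrinkage that the schedule imposes. We minimize over the penalty instead, and our lower bound holds even if the penalty is chosen after seeing the data. We know of no earlier bound on the peak height of trained networks that is valid for every design and target.

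Weight decay makes hidden units align. The resulting number of directions has been bounded by the number of activation patterns, which can be of order $n^d$ \citep{wang2021nonasymptotic,liang2026implicit}, and Carath\'eodory's theorem gives a minimizer with at most $n$ units \citep[cf.][]{bach2017breaking}. These bounds do not involve the risk. For the lasso, the expected number of selected variables equals the degrees of freedom \citep{zou2007degrees,tibshirani2012degrees}; \citet{poon2019degrees} computed the degrees of freedom for continuous dictionaries, including networks. The size of the selected model has been related to the error under a restricted eigenvalue condition \citep{bellec2021second} and for Gaussian designs \citep{bellec2025lasso}. Our Proposition~\ref{prop:count} is in this spirit and also covers the nonconvex problems. By itself it would lead to the factor $(d\log n)^2$.

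The sharp factor comes from Theorem~\ref{thm:compress}, whose proof borrows three ideas. The first is that the lasso has a truncated Gaussian law given its active set \citep{zhou2014monte,ewald2020distribution}. The second is to bound marginals of product measures by rearrangement \citep{rudelson2015small,livshyts2016sharp}. The third is to combine Carath\'eodory's exact reduction with Maurey's approximate one \citep[see][]{barron1993universal}, as is done for rounding by \citet{bansal2019generalization}. Our lower bound uses coordinates on different scales, a known source of difficulty for $\ell_1$ penalties \citep[e.g.,][]{pathak2024design}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the notation and records standard facts. Section~\ref{sec:width} develops the relation between variance and width. Section~\ref{sec:main} states the upper and lower bounds on double descent, and Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

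\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $n\ge3$ and
\[
L=d\log n.
\]
The letters $c,C,C_1$ denote positive absolute constants, which may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector. For a function, $\|\cdot\|_2$ and $\|\cdot\|_n$ are the $L_2$-norms under the input distribution $\mu$ and the empirical distribution $\mu_n$. Expectations are conditional on the design.

\subsection{Risk curves}
The in-sample and prediction risks are
\[
R(m,\lambda)=\E\|g(\cdot;\hth_{m,\lambda})-f^*\|_n^2,\qquad\tR(m,\lambda)=\E\|g(\cdot;\hth_{m,\lambda})-f^*\|_2^2,
\]
and $R(m)$, $\tR(m)$ are their infima over $\lambda>0$. All results hold for every measurable choice of minimizer in \eqref{eq:opt}. The approximation error $A(m)=\inf_{\theta\in\Theta_m}\|g(\cdot;\theta)-f^*\|_n^2$ satisfies $A(m)\le R(m_0)$ whenever $m_0\le m$.

\subsection{Assumptions}
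We use the following conditions:
\begin{itemize}
\item[(C1)] the errors $\ve_i$ are independent $N(0,1)$ variables, independent of the design;
\item[(C2)] the $x_i$ are independent draws from a distribution $\mu$ on the unit ball;
\item[(C3)] $\|f^*\|_{\mathcal V}\le M$.
\end{itemize}
Here $\|g\|_{\mathcal V}$ is the least total variation of a signed measure $\alpha$ on the unit sphere of $\R^{d+1}$ such that $g(x)=\int\sigma(w^T\widetilde x)\,d\alpha(w)$ on the ball. Condition (C1) is in force throughout; any other noise variance reduces to it by rescaling $y$ and $\lambda$. Conditions (C2) and (C3) are needed only for the prediction risk. In the upper bounds for $R$, the design and $f^*$ are arbitrary.

\subsection{Basic properties}
Let $f$ and $z(\theta)$ be the vectors of values of $f^*$ and $g(\cdot;\theta)$ at the design points. Put $\tau=n\lambda$ and
\[
J_y(\theta)=\tfrac12\|y-z(\theta)\|^2+\tau\nu(\theta).
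\]
Then \eqref{eq:opt} minimizes $J_y$, and $J_f$ is the noiseless objective. We write $\hz_m=z(\hth_m)$ and drop subscripts that are clear from the context.

By homogeneity, a network of width $m$ is a combination $z=\sum_{k\le m}\beta_k\phi_k$ with $\beta_k\ge0$ and $\nu=\sum_k\beta_k$, where the \emph{atoms} $\phi_k$ belong to the compact set
\[
\cD=\bigl\{\pm\bigl(\sigma(w^T\widetilde x_i)\bigr)_{i\le n}:\|w\|=1\bigr\}.
\]
In particular, minimizers exist. The \emph{effective width} $\hm$ is the least number of nonzero coefficients in a minimizer over $\Theta_m$.

A minimizer attaining $\hm$ has linearly independent atoms. Indeed, if $\sum_kh_k\phi_k=0$ with $h\ne0$, then optimality forces $\sum_kh_k=0$, and moving $\beta$ along $h$ removes an atom. Hence $\hm\le n$. All widths $m\ge n$, which we denote by $\infty$, therefore solve the convex problem $\min_z\{\|y-z\|^2/2+\tau\|z\|_{\cD}\}$, where $\|\cdot\|_{\cD}$ is the gauge of the convex hull of $\cD$. It follows that $\hz_\infty$ is a $1$-Lipschitz function of $y$ and that, for $\theta$ of any width,
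\begin{equation}\label{eq:strong}
\tfrac12\|z(\theta)-\hz_\infty\|^2\le J_y(\theta)-J_y(\hth_\infty).
\end{equation}

Since $J_y(\theta)=J_f(\theta)-\langle\ve,z(\theta)-f\rangle+\|\ve\|^2/2$, every $\theta_0\in\Theta_m$ satisfies
\begin{equation}\label{eq:basic}
J_f(\hth_m)\le J_f(\theta_0)+\langle\ve,\hz_m-z(\theta_0)\rangle.
\end{equation}
The noise term is controlled by the usual count of activation patterns.

\begin{lemma}\label{lem:noise}
For each fixed $z_0\in\R^n$ there is a random variable $\xi\ge0$ with $P(\xi>t)\le e^{-t}$ such that, for all $k\ge0$ and $\theta\in\Theta_k$,
\[
|\langle\ve,z(\theta)-z_0\rangle|\le C(kL+1+\xi)^{1/2}\|z(\theta)-z_0\|.
\]
\end{lemma}

For a fixed $\theta_0\in\Theta_m$, the lemma bounds the last term of \eqref{eq:basic} by $C(mL+\xi)+\{J_f(\hth_m)+J_f(\theta_0)\}/2$. This gives the classical bounds \citep[cf.][]{barron1994approximation}
\begin{equation}\label{eq:classical}
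J_f(\hth_m)\le C\{J_f(\theta_0)+mL+\xi\},\qquad R(m)\le C\{A(m)+mL/n\},
\end{equation}
the second by letting $\lambda\to0$.

\section{Variance and width}\label{sec:width}
Fix $\lambda>0$. The total variance and the degrees of freedom of the wide network are
\[
v=\E\|\hz_\infty-\E\hz_\infty\|^2,\qquad D=\E\langle\ve,\hz_\infty\rangle.
\]
We show that this network uses $O(Lv+1)$ units on average, and then that $O(v+1)$ units would have been enough.

\subsection{Counting the active units}
Each active unit adds a direction in which the fit follows the noise. A Gaussian change of variables turns this into a bound on $\hm$, without any convexity of the training problem.

\begin{proposition}\label{prop:count}
Fix $m\le\infty$, $z_0\in\R^n$, and $t>0$. The vector $\hz=\hz_m$ is almost surely unique, and with probability at least $1-2e^{-t}$,
\[
\hm+|\langle\ve,\hz-z_0\rangle|\le C\bigl(L\|\hz-z_0\|^2+1+t\bigr).
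\]
\end{proposition}

Taking $m=\infty$ and $z_0=\E\hz_\infty$ and integrating over $t$, we get
\begin{equation}\label{eq:df}
\E\hm\le C(Lv+1),\qquad D\le C(Lv+1).
\end{equation}

\subsection{A Gibbs representation}
Suppose for now that the atoms are restricted to a finite symmetric subset of $\cD$, and define $\hth_\infty$, $v$, and $D$ for the restricted problem. If $\Psi$ is a matrix whose $s$ columns are linearly independent atoms, the noiseless objective on these atoms is
\[
U_\Psi(\beta)=\tfrac12\|\Psi\beta-f\|^2+\tau\sum_{j=1}^s\beta_j,\qquad\beta\in[0,\infty)^s.
\]
Let $\pi_\Psi$ be the probability measure with density proportional to $e^{-U_\Psi}$ on this orthant, and let $v_\Psi$ be the total variance of $\Psi\beta$ under $\pi_\Psi$. The next proposition puts known facts about the lasso in the form we need, with no assumption of general position.

\begin{proposition}\label{prop:gibbs}
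Up to a null set, $\R^n$ is a finite disjoint union of cells, each associated with a matrix $\Psi$ as above, with the following property. When $y$ lies in the cell, the restricted problem has a minimizer supported on the columns of $\Psi$, and the conditional law of its coefficients is $\pi_\Psi$. Moreover, $\E s=D$.
\end{proposition}

Thus the fitted coefficients are a random sample from the noiseless landscape. If the sample varies little in function space, most of its atoms must be redundant. The following proposition makes this quantitative and is the central step of the paper.

\begin{proposition}\label{prop:thin}
There is a vector $\beta'\in[0,\infty)^s$ with at most $283v_\Psi+5$ nonzero entries such that $U_\Psi(\beta')\le\min U_\Psi+2s$.
\end{proposition}

\subsection{Compression of the wide network}
Applying Proposition~\ref{prop:thin} to a typical cell and refining the finite set of atoms gives a statement about the original problem.

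\begin{theorem}\label{thm:compress}
There is a nonrandom network $\theta_0$ of width at most $850v+6$ such that
\begin{equation}\label{eq:gap}
J_f(\theta_0)\le\min_\theta J_f(\theta)+9D,
\end{equation}
where the minimum is over all widths. The gap $G=J_y(\theta_0)-J_y(\hth_\infty)$ satisfies $(\E G^2)^{1/2}\le C(Lv+1)$, and
\[
\|\hz_m-\hz_\infty\|^2\le2G\quad\text{for all }m\ge850v+6.
\]
\end{theorem}

The width in this theorem does not depend on the dimension, the sample size, or the norm of the network except through $v$. Maurey's argument, by comparison, requires a width that grows with the squared norm.

\section{Main results}\label{sec:main}
Section~\ref{ssec:upper} bounds the height and position of the peak. Section~\ref{ssec:lower} shows that the bound on the height is attained.

\subsection{Upper bounds on double descent}\label{ssec:upper}

\begin{theorem}\label{thm:peak}
Under Condition (C1), for every design, every $f^*$, and every $m\ge1$,
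\begin{equation}\label{eq:peak}
R(m)\le C\Bigl\{A(m)+d\log n\,\Bigl(R(\infty)+\frac1n\Bigr)\Bigr\}.
\end{equation}
In particular, $H\le Cd\log n$. Furthermore,
\begin{equation}\label{eq:plateau}
R(m)\le C\Bigl(R(\infty)+\frac1n\Bigr)\quad\text{whenever }m\ge CL\{nR(\infty)+\log(2L)\}.
\end{equation}
\end{theorem}

No estimator of width $m$ can have error below $A(m)$. Inequality \eqref{eq:peak} says that the remaining error, at every width, is controlled by the risk that the wide network actually achieves on the problem at hand. If the wide network benefits from some structure in the design or the target, known to us or not, then so does every narrower network that can approximate the target. The inequality holds with $R(\infty,\lambda)$ in place of $R(\infty)$ for any $\lambda$, so every risk bound for the convex problem yields one for all widths.

The peak height \eqref{eq:height} takes the second valley at infinite width. The next result shows that large peaks cannot occur between two finite valleys either.

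\begin{theorem}\label{thm:multiple}
Under Condition (C1), let $m\le m_1\le\infty$ and $\rho\ge\max\{A(m),1/n\}$. Suppose that, for some $\lambda$, we have $\|g(\cdot;\hth_{m_1,\lambda})-f^*\|_n^2\le\rho$ with probability at least $1-\delta$. Then, for some $\lambda'$,
\[
\|g(\cdot;\hth_{m,\lambda'})-f^*\|_n^2\le CL^2\rho
\]
with probability at least $1-\delta-2/n$.
\end{theorem}

We now turn to prediction at new inputs. A fitted network can then be accurate at the design points and inaccurate elsewhere, or the reverse. Its norm limits the discrepancy.

\begin{theorem}\label{thm:pred}
Under Conditions (C1)--(C3), the following holds with probability at least $1-1/n$ over the design. For all $m_0\le m$ and all $\lambda_0,\lambda_1>0$,
\begin{equation}\label{eq:pred}
\tR(m)\le C\Bigl\{\tR(m_0,\lambda_0)+d\log n\,\tR(\infty,\lambda_1)+\frac{V^2d^3\log^5n}{n}\Bigr\},
\end{equation}
where $V^2=1+M^2+\E\nu(\hth_{m_0,\lambda_0})^2+\E\nu(\hth_{\infty,\lambda_1})^2$.
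\end{theorem}

Only the norms in the two valleys enter $V$, and these are small for the customary penalties. For fixed $d$ and $M$, the first is bounded when $\lambda_0\ge m_0^{-(d+3)/d}+m_0L/n$, by \eqref{eq:classical} and the approximation theorem of \citet[Theorem~1]{wang2021nonasymptotic}. For the second, we verify after the proof of Theorem~\ref{thm:pred} that
\begin{equation}\label{eq:norm}
\{\E\nu(\hth_{\infty,\lambda})^2\}^{1/2}\le M+CL\{R(\infty,\lambda)+1/n\}/\lambda.
\end{equation}
With such a $\lambda_0$, the remainder in \eqref{eq:pred} is thus parametric up to logarithms as soon as $\lambda_1$ is at least of order $R(\infty,\lambda_1)+1/n$. This includes the penalties used by Wang and Lin.

\subsection{A matching lower bound}\label{ssec:lower}

\begin{theorem}\label{thm:lower}
Let $n$ exceed a sufficiently large absolute constant, let $3\le d\le n^{1/100}$, and let $\ell$ be an integer with $1\le\ell\le n^{1/40}$. Let $f^*(x)$ be the second coordinate of $x$. There is a distribution $\mu$ on the unit ball such that, under Conditions (C1) and (C2), with probability at least $1-1/n$ over the design,
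\[
R(1)\ge\frac{c\ell L}{n},\qquad R(2)\le\frac{CL}{n},\qquad R(5\ell)\ge\frac{c\ell L}{n},\qquad\max_{m\ge60\ell}R(m)\le\frac{C\ell}{n}.
\]
The same bounds hold for $\tR$. The upper bounds are attained with $\E\nu(\hth)^2\le C$. The lower bounds hold even if $\lambda$ is chosen with knowledge of both $y$ and $f^*$.
\end{theorem}

For $\ell=\lfloor n^{1/40}\rfloor$ we get $H\ge cL$, which completes the proof of \eqref{eq:main}. For this $\ell$ the remainder in \eqref{eq:pred} is $o(\ell L/n)$, so the factor $d\log n$ is sharp for the prediction risk too. For $\ell=\lceil L\rceil$ both valleys are $O(L/n)$, and the peak between them is of order $L^2/n$.

In the construction, the target has two representations on the support of $\mu$. One has two units and a large norm, and the other has $60\ell$ units and a much smaller norm. A network of width $5\ell$ cannot hold the second, so its penalty must be weak enough to admit the first. It then spends its spare units on the noise. A network of width $2$ has no spare units, and a wide network can afford a strong penalty.

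\section{Discussion}\label{sec:disc}
We have compared the true risks of weight-decay networks across widths and found the exact order of the largest possible peak. Several consequences deserve mention.

\paragraph{Dimension and sample size.}
As \citet{wang2021nonasymptotic} anticipated, double descent can survive optimal regularization in fixed dimension. Its height there is at most of order $\log n$. A peak that is polynomial in $n$ requires a dimension that is polynomial in $n$, and in such dimensions it does occur.

\paragraph{Position of the peak.}
By \eqref{eq:classical} and \eqref{eq:plateau}, the in-sample risk can exceed both valleys by a large factor only for widths between roughly $nR(\infty)/L$ and $nR(\infty)L$. The peak in Theorem~\ref{thm:lower} lies at a width of order $\ell$, where the number of parameters is a small power of $n$. It has no connection with interpolation.

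\paragraph{Bias and variance.}
Theorem~\ref{thm:compress} shows that an infinitely wide network still faces a trade-off in width. If its total variance is $v$, then its fit is close to a fixed network with $O(v+1)$ units. To approximate the target substantially better than such networks can, it must accept more variance.

\paragraph{Other dictionaries.}
The proofs of Theorems~\ref{thm:compress} and \ref{thm:peak} use the ReLU function only through the compactness of $\cD$ and Lemma~\ref{lem:noise}. For instance, they apply with $L=\log(ep)$ to the lasso with a cardinality constraint, for any design with $p$ columns.

\medskip
Some questions remain open. Theorem~\ref{thm:pred} loses its force if the networks in the valleys have very large norm, and we do not claim a bound on the peak of the prediction risk in that case. We do not know whether $L^2$ can be replaced by $L$ in Theorem~\ref{thm:multiple}, or whether the logarithm is necessary for $d\le2$. Finally, our results concern global minimizers with one hidden layer under Gaussian noise. They do not describe the iterates of a training algorithm.

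\appendix
\section{Proofs for Sections \ref{sec:prelim} and \ref{sec:width}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By Sauer's lemma, a unit has at most $(n+1)^{d+1}$ activation patterns on the design. Given the pattern, its output is linear in its weights. Hence, for $\theta\in\Theta_k$, the vector $z(\theta)-z_0$ lies in one of at most $(n+1)^{k(d+1)}$ fixed subspaces of dimension at most $k(d+1)+1$. Let $\mathcal P_k$ be the set of orthogonal projections onto these subspaces, and put
\[
S=\sum_{k\ge0}\frac{2^{-k-1}}{|\mathcal P_k|}\sum_{\Pi\in\mathcal P_k}2^{-\operatorname{rank}(\Pi)/2}e^{\|\Pi\ve\|^2/4}.
\]
Then $\E S=1$, so $\xi=\max(\log S,0)$ has the stated tail. Bounding each term by $e^\xi$ gives $\|\Pi\ve\|^2\le C(kL+1+\xi)$ for all $\Pi\in\mathcal P_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The function
\[
\Phi(y)=\max_{\theta\in\Theta_m}\bigl\{\langle y,z(\theta)\rangle-\tfrac12\|z(\theta)\|^2-\tau\nu(\theta)\bigr\}
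\]
is finite and convex, and every fitted vector is a subgradient of it. Thus $\hz=\nabla\Phi(y)$ almost everywhere.

Take a minimizer with $\hm$ linearly independent atoms $\phi_k$ and positive coefficients, and let $\Pi$ project onto their span. Stationarity gives $\langle y-\hz,\phi_k\rangle=\tau$. For small $h$, we can adjust the coefficients to produce the output $\hz+\Pi h$, and this shows that
\[
\Phi(y+h)\ge\Phi(y)+\langle h,\hz\rangle+\tfrac12\|\Pi h\|^2.
\]
By Alexandrov's theorem, the Hessian of $\Phi$ exists almost everywhere. Where it does, $\nabla^2\Phi(y)\succeq\Pi$, and so $\det\{I+\nabla^2\Phi(y)\}\ge2^{\hm}$.

The map $T(\ve)=\ve+\nabla\Phi(f+\ve)-z_0$ is the gradient of a strongly convex function and hence is injective. The area formula for such maps (\citealp{mccann1997convexity}; \citealp[Section~5.5]{ambrosio2008gradient}) gives $\int\varphi(T(\ve))\det\nabla T(\ve)\,d\ve\le1$, where $\varphi$ is the standard Gaussian density. Therefore
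\[
\E\exp\bigl\{\hm\log2-\langle\ve,\hz-z_0\rangle-\tfrac12\|\hz-z_0\|^2\bigr\}\le1.
\]
By Markov's inequality and Lemma~\ref{lem:noise}, with probability at least $1-2e^{-t}$ we have both
\begin{align*}
\hm\log2&\le\langle\ve,\hz-z_0\rangle+\tfrac12\|\hz-z_0\|^2+t,\\
|\langle\ve,\hz-z_0\rangle|&\le\frac{\hm L+1+t}{2L}+CL\|\hz-z_0\|^2.
\end{align*}
Since $\log2>1/2$ and $L\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Let $\mathcal K$ be the polyhedron of vectors $u$ with $\langle u,\phi\rangle\le\tau$ for all permitted atoms $\phi$. For a face $F$ of $\mathcal K$, call an atom active if equality holds on $F$. The points that project onto the relative interior $F^\circ$ form the set $F^\circ+N_F$, where $N_F$ is the cone generated by the active atoms. These sets partition $\R^n$, and the span of $N_F$ is the orthogonal complement of the directions of $F$.

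The cone $N_F$ is pointed because $\tau>0$. Triangulate it into simplicial cones of the same dimension, each generated by active atoms. Up to null sets, this partitions $\R^n$ into cells
\[
\{u+\Psi\beta:u\in F^\circ,\ \beta\in(0,\infty)^s\}.
\]
(The interior of $\mathcal K$ is the cell with $s=0$.) On such a cell, $u\in\mathcal K$ and $\Psi^Tu=\tau\one$. These are the optimality conditions for the network with coefficients $\beta$, so $\hz_\infty=\Psi\beta$. The map $(u,\beta)\mapsto y$ is an affine bijection onto the cell, and
\[
\tfrac12\|y-f\|^2=\tfrac12\|u\|^2-\langle u,f\rangle+U_\Psi(\beta).
\]
The Gaussian density therefore factorizes, and $\beta$ has conditional law $\pi_\Psi$. On the cell, the Jacobian of the Lipschitz map $y\mapsto\hz_\infty$ is a projection of rank $s$. Stein's identity gives $D=\E s$.
\end{proof}

The proof of Proposition~\ref{prop:thin} needs an anticoncentration bound. Let $\E_0$ denote expectation when $t_1,\dots,t_s$ are independent standard exponential variables.

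\begin{lemma}\label{lem:small}
For every $B\in\R^{n\times s}$ and $b\in\R^n$,
\[
\E_0e^{-\|Bt-b\|^2/2}\le\det\{I+BB^T/(2\pi)\}^{-1/2}.
\]
\end{lemma}

\begin{proof}
The inequality of \citet{brascamp1974general} states that $\int_{\R^s}\prod_ih_i(l_i(t))\,dt$, for nonnegative functions $h_i$ on $\R$ and linear forms $l_i$, does not decrease when each $h_i$ is replaced by its symmetric decreasing rearrangement. We may thus replace $b$ by zero and each exponential density by $e^{-2|x|}$. The latter is the density of a centered Gaussian variable with random variance $\omega$, where $2\omega$ is standard exponential. The left side is therefore at most
\[
\E\det\{I+B\diag(\omega_j)B^T\}^{-1/2},
\]
with independent copies $\omega_j$ of $\omega$.

By the Cauchy--Binet formula, $\det\{I+B\diag(e^{x_j})B^T\}$ is a nonnegative combination of the functions $\exp(\sum_{j\in S}x_j)$ over subsets $S$. Its logarithm is thus convex in $x$, with partial derivatives in $[0,1]$. The tangent plane at $x_j=-\log(2\pi)$ gives
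\[
\det\{I+B\diag(\omega_j)B^T\}\ge\det\{I+BB^T/(2\pi)\}\prod_j(2\pi\omega_j)^{p_j}
\]
for some nonrandom $p_j\in[0,1]$. Finally, $\E(2\pi\omega)^{-1/2}=\Gamma(1/2)/\sqrt\pi=1$, so $\E(2\pi\omega)^{-p_j/2}\le1$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Assume $s\ge1$ and write $U=U_\Psi$. Let $\beta^\circ$ minimize $U(\beta)-\sum_j\log\beta_j$, so that $\partial_jU(\beta^\circ)=1/\beta_j^\circ$. With $t_j=\beta_j/\beta_j^\circ$ and $B=\Psi\diag(\beta^\circ)$,
\begin{equation}\label{eq:center}
U(\beta)=U(\beta^\circ)+\sum_j(t_j-1)+\tfrac12\|B(t-\one)\|^2.
\end{equation}
In particular, $U(\beta^\circ)\le\min U+s$.

Let $\gamma_i$ be the singular values of $B$. Split its singular value decomposition as $B=B_1+B_2$, where $B_1$ contains the terms with $\gamma_i>1$. Put
\[
k_1=\operatorname{rank}(B_1),\qquad k_2=\sum_{\gamma_i\le1}\gamma_i^2,\qquad k=k_1+k_2.
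\]

\emph{Step 1: $k\le30\pi v_\Psi$.}
Let $Y=B(t-\one)$ and $Y_i=B_i(t-\one)$. By \eqref{eq:center}, the law of $t$ under $\pi_\Psi$ has density $Z^{-1}e^{-\|Y\|^2/2}$ with respect to the exponential product measure, where $Z=\E_0e^{-\|Y\|^2/2}$. Under the product measure, $Y$ has mean zero and covariance $BB^T$.

To bound $Z$ from below, let $W$ be $Y_1$ plus an independent standard Gaussian vector in the range of $B_1$, and let $p$ be the density of $W$. On that range, define
\[
q(w)=\E_0e^{-\|Y_1-w\|^2/2-\|Y_2\|^2/2}=(2\pi)^{k_1/2}p(w)\,\E_0\bigl(e^{-\|Y_2\|^2/2}\mid W=w\bigr).
\]
This function is log-concave by Pr\'ekopa's theorem, and $q(0)=Z$. Since $\E_0W=0$, two applications of Jensen's inequality give
\[
\log Z\ge\E_0\log q(W)\ge\frac{k_1}2\log(2\pi)+\E_0\log p(W)-\frac{k_2}2.
\]
The entropy of $W$ is at most that of a Gaussian vector with the same covariance, namely $\frac12\sum_{\gamma_i>1}\log\{2\pi e(1+\gamma_i^2)\}$. Hence
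\begin{equation}\label{eq:Z}
-2\log Z\le k+\sum_{\gamma_i>1}\log(1+\gamma_i^2).
\end{equation}

Let $\bar Y$ be the mean of $Y$ under $\pi_\Psi$. By Jensen's inequality and Lemma~\ref{lem:small}, applied to $\sqrt{30\pi}B$,
\[
e^{-15\pi v_\Psi}\le\E_{\pi_\Psi}e^{-15\pi\|Y-\bar Y\|^2}\le Z^{-1}\E_0e^{-15\pi\|Y-\bar Y\|^2}\le Z^{-1}\prod_i(1+15\gamma_i^2)^{-1/2}.
\]
We have $1+15\gamma^2\ge8(1+\gamma^2)$ for $\gamma>1$, and $\log(1+15\gamma^2)\ge\gamma^2\log16$ for $\gamma\le1$. Together with \eqref{eq:Z}, this yields
\[
30\pi v_\Psi\ge k_1\log8+k_2\log16-k\ge k.
\]

\emph{Step 2: reduction to $3k+5$ atoms.}
If $s\le k+1$, take $\beta'=\beta^\circ$. Otherwise put $T=s/(k+1)>1$ and $r_j=\|B_2e_j\|^2+1/s$, where $e_j$ is the $j$th coordinate vector. Note that $\sum_jr_j=k_2+1$. Let $t'$ minimize
\[
Q(t)=\|B_2(t-\one)\|^2-2\sum_jr_jt_j^2
\]
over the polytope of $t\in[0,T]^s$ satisfying
\[
B_1(t-\one)=0,\qquad\sum_j(t_j-1)=0,\qquad\sum_jr_j(t_j-1)=0.
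\]
Since $Q(t')\le Q(\one)\le0$,
\[
\|B(t'-\one)\|^2=\|B_2(t'-\one)\|^2\le2T\sum_jr_jt_j'=2T(k_2+1)\le2s.
\]
By \eqref{eq:center}, the vector with entries $\beta_j'=\beta_j^\circ t_j'$ satisfies $U(\beta')\le U(\beta^\circ)+s\le\min U+2s$.

It remains to count its nonzero entries. At most $s/T=k+1$ entries of $t'$ equal $T$. Let $S=\{j:0<t_j'<T\}$. Second-order optimality gives $\|B_2h\|^2\ge2\sum_jr_jh_j^2$ on a subspace of $\R^S$ of dimension at least $|S|-k_1-2$. The Gram matrix of the vectors $B_2e_j/\sqrt{r_j}$, $j\in S$, therefore has at least $|S|-k_1-2$ eigenvalues that are no smaller than $2$. Its trace is at most $|S|$, so $|S|\le2k_1+4$. In total, $\beta'$ has at most $3k+5\le283v_\Psi+5$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
First restrict the atoms to a finite symmetric set. Taking expectations in \eqref{eq:basic}, with a minimizer of $J_f$ as the comparison network, gives $\E J_f(\hth_\infty)\le\min J_f+D$. For each cell in Proposition~\ref{prop:gibbs}, put
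\[
\Delta_\Psi=\E_{\pi_\Psi}U_\Psi-\min J_f+2s\ge0.
\]
Averaging over the cell that contains $y$, we have $\E\Delta_\Psi\le3D$, and $\E v_\Psi\le v$ by the law of total variance. By Markov's inequality, some cell has both $v_\Psi\le3v$ and $\Delta_\Psi\le9D$. Proposition~\ref{prop:thin} then supplies a network of width at most $849v+5$ that satisfies \eqref{eq:gap}.

Now let the finite sets increase to a dense subset of $\cD$. Their gauges converge to $\|\cdot\|_{\cD}$ on the span of $\cD$, so the restricted minimum of $J_y$ converges to the unrestricted minimum for every $y$. The fitted vectors converge by \eqref{eq:strong} and have norm at most $2\|y\|$. Thus $v$ and $D$ converge by dominated convergence. Eventually the networks found above have width at most $850v+6$, where $v$ is the limiting variance. The minimizer $\theta_0$ of $J_f$ over networks of at most this width therefore satisfies \eqref{eq:gap}.

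Next, $\E G=J_f(\theta_0)-\E J_f(\hth_\infty)+D\le10D$. As a function of $y$, the gap $G$ has gradient $\hz_\infty-z(\theta_0)$, whose squared norm is at most $2G$ by \eqref{eq:strong}. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(G)\le2\E G$, and \eqref{eq:df} yields the bound on $\E G^2$. Finally, if $m\ge850v+6$, then $J_y(\hth_m)\le J_y(\theta_0)$, and the last claim follows from \eqref{eq:strong}.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
Fix $\lambda$ and put $r=nR(\infty,\lambda)+1$, so that $v\le r$. If $m\ge850v+6$, Theorem~\ref{thm:compress} gives
\[
nR(m,\lambda)\le2r+4\E G\le CLr.
\]
If $m<850v+6$, then \eqref{eq:classical} gives $nR(m)\le C\{nA(m)+Lr\}$. Taking the infimum over $\lambda$ proves \eqref{eq:peak}. The bound on $H$ follows from $A(m)\le R(m_0)$.

For \eqref{eq:plateau}, choose $\lambda$ with $r\le nR(\infty)+2$, and put $t=2\log(2L)$. Since $\|\hz_\infty-f\|$ is $1$-Lipschitz in $y$, Gaussian concentration gives $\|\hz_\infty-f\|^2\le2r+4t$ with probability at least $1-e^{-t}$. By Proposition~\ref{prop:count}, the wide network has effective width at most $C_1L(r+t)$ outside an event of probability at most $3e^{-t}\le L^{-2}$. Let $m\ge C_1L(r+t)$, with $C_1\ge856$. Then $\hz_m=\hz_\infty$ outside that event, and
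\[
\E\|\hz_m-\hz_\infty\|^2\le2(\E G^2)^{1/2}L^{-1}\le Cr.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiple}]
Apply Proposition~\ref{prop:count} at width $m_1$, with $z_0=f$ and $t=\log n$. With probability at least $1-\delta-2/n$, the error is at most $\rho$ and the effective width is at most $C_1Ln\rho$. If $m\ge C_1Ln\rho$, take $\lambda'=\lambda$. On this event every minimizer of width $m$ is also a minimizer of width $m_1$, so the fitted vectors agree almost surely. If $m<C_1Ln\rho$, choose $\theta_0\in\Theta_m$ and a small $\lambda'$ such that $J_f(\theta_0)\le n\rho$, and apply \eqref{eq:classical} on the event $\xi\le\log n$.
\end{proof}

To pass to the prediction risk we compare the two norms. Bounds of this kind are known \citep{srebro2010smoothness}. We include a short proof by Maurey's method at several scales, as in \citet{haviv2017restricted}.

\begin{lemma}\label{lem:norms}
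Assume Condition (C2) and put $\eta_n=L\log^2n/n$. With probability at least $1-1/n$, every $g$ with $\|g\|_{\mathcal V}<\infty$ satisfies
\[
\|g\|_2^2\le C(\|g\|_n^2+\eta_n\|g\|_{\mathcal V}^2),\qquad\|g\|_n^2\le C(\|g\|_2^2+\eta_n\|g\|_{\mathcal V}^2).
\]
\end{lemma}

\begin{proof}
Let $t$ range over the powers of two in $[n^{-1/2},1]$, and put $k_t=\lceil C_1t^{-2}\log n\rceil$. Fix a minimal $1/(12n)$-net of the unit sphere of $\R^{d+1}$. Let $\mathcal H_t$ consist of the averages of $k_t$ signed units with weights in the net, so that $\log|\mathcal H_t|\le Ck_tL$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all the sets $E=\{|h|>3t/4\}$ with $h\in\mathcal H_t$ satisfy
\[
\mu(E)\le2\mu_n(E)+Ck_tL/n,\qquad\mu_n(E)\le2\mu(E)+Ck_tL/n.
\]

By homogeneity, we may assume that $g$ is represented by a measure of total variation one. Then $|g|\le\sqrt2$ on the ball. Sample $k_t$ signed units from this measure. For $C_1$ large, Hoeffding's inequality shows that their average is within $t/8$ of $g$ at any given point with probability at least $1-1/(2n)$. Rounding the weights to the net costs at most $t/8$. By Fubini's theorem, some $h\in\mathcal H_t$ has $|g-h|\le t/4$ outside a set of $(\mu+\mu_n)$-measure at most $1/n$. Hence
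\[
\mu(|g|>t)\le2\mu_n(|g|>t/2)+Ct^{-2}L\log n/n.
\]
Multiply by $t^2$ and sum over the $O(\log n)$ values of $t$. The pointwise bounds $g^2\le4/n+4\sum_tt^2I(|g|>t)$ and $\sum_tt^2I(|g|>t/2)\le Cg^2$ give the first inequality. The second is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Fix a design for which Lemma~\ref{lem:norms} holds. Put $r_0=nR(m_0,\lambda_0)$ and $r=nR(\infty,\lambda_1)+1$. Since $\|g(\cdot;\theta)-f^*\|_{\mathcal V}\le\nu(\theta)+M$,
\[
r_0\le Cn\{\tR(m_0,\lambda_0)+\eta_nV^2\},\qquad r\le Cn\{\tR(\infty,\lambda_1)+\eta_nV^2\}.
\]
By another application of the lemma, it suffices to find a penalty for which every minimizer $\theta'$ of width $m$ satisfies
\begin{equation}\label{eq:goal}
\E\|z(\theta')-f\|^2\le C(r_0+Lr),\qquad\E\nu(\theta')^2\le CL^2V^2.
\end{equation}

Put $\kappa=r/V$ and $\tau=n\lambda_1+\kappa$. Let $\hth$ and $\hth_1$ be wide fits with penalties $\tau$ and $n\lambda_1$. The optimality of $\hth$ and inequality \eqref{eq:strong} at penalty $n\lambda_1$ give
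\[
\tfrac12\|z(\hth)-z(\hth_1)\|^2+\kappa\nu(\hth)\le\kappa\nu(\hth_1).
\]
Thus $\E\nu(\hth)\le V$ and $\E\|z(\hth)-f\|^2\le6r$. In particular, the total variance $v$ at penalty $\tau$ is at most $6r$.

Suppose that $m\ge850v+6$, and take $\theta_0$ and $G$ from Theorem~\ref{thm:compress} at penalty $\tau$. Then
\[
\tau\nu(\theta_0)\le\E J_f(\hth)+9D\le\tau V+CLr,
\]
so $\nu(\theta_0)\le CLV$. Let $\theta'$ be a minimizer of width $m$ with penalty $\tau+\kappa$. Comparing it with $\theta_0$ and using \eqref{eq:strong} at penalty $\tau$, we obtain
\[
\tfrac12\|z(\theta')-z(\hth)\|^2+\kappa\nu(\theta')\le G+\kappa\nu(\theta_0)\le G+CLr.
\]
Since $\E G^2\le C(Lr)^2$, this proves \eqref{eq:goal}.

Suppose instead that $m<850v+6$, so that $m\le Cr$. By Markov's inequality, some realization $\theta_0$ of $\hth_{m_0,\lambda_0}$ has $\|z(\theta_0)-f\|^2\le3r_0$ and $\nu(\theta_0)\le3V$. Use this fixed network in \eqref{eq:classical}, with penalty $(r_0+Lr)/V$. Then $J_f(\theta')\le C(r_0+Lr+\xi)$, which again proves \eqref{eq:goal}.
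\end{proof}

\begin{proof}[Proof of \eqref{eq:norm}]
By Condition (C3) and Carath\'eodory's theorem, $f$ is the output of a network with norm at most $M$. So \eqref{eq:basic} gives $\tau\nu(\hth_\infty)\le\tau M+\langle\ve,\hz_\infty-f\rangle$. By Proposition~\ref{prop:count} and the Gaussian concentration of $\|\hz_\infty-f\|$, the last term has root mean square at most $CL\{nR(\infty,\lambda)+1\}$.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All inequalities below are for sufficiently large $n$. Put
\[
s=60\ell,\qquad q=d-2,\qquad K=\lceil n^{1/15}\rceil,\qquad a=\sqrt{sL/n},\qquad\delta=n^{-1/4}.
\]
Then $s\le n^{1/30}$, $sqK\le n^{1/8}$, and $a\le\delta$. Let $\mu$ be uniform on the points
\[
x(t,j,k)=\Bigl(\frac t{2s},\ (-1)^ta,\ \frac{\delta k}Ke_j\Bigr)\in\R\times\R\times\R^q,\qquad1\le t\le s,\ 1\le j\le q,\ 1\le k\le K.
\]
With probability at least $1-1/n$, each point is sampled between half and twice its expected number of times. Fix such a design. Then $\|g\|_2^2/2\le\|g\|_n^2\le2\|g\|_2^2$ for every function $g$, so the two risks are interchangeable. Note that $\|f\|^2=sL$.

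\emph{Step 1: widths $1$ and $2$.}
A single unit has constant sign, so its squared error under $\mu$ is at least $a^2/2$. On the other hand, $f^*=\sigma(f^*)-\sigma(-f^*)$ is a network of width $2$ and norm $2$. Taking $\tau=L$ in \eqref{eq:classical} gives $R(2)\le CL/n$ and $\E\nu(\hth)^2\le C$.

\emph{Step 2: widths $m\ge s$.}
Linear interpolation in the first coordinate, with knots at $(t-1)/(2s)$, represents $f$ by a network $\theta_0$ with $s$ units and $\nu(\theta_0)\le12as^2$. Take $\tau=n^{3/8}$, so that $J_f(\theta_0)\le1$.

Let $\Pi_0$ be the projection onto vectors that depend on an observation only through $t$, and $\Pi_1$ the projection onto those that depend only on $(t,j,k)$. Their ranks are $s$ and $sqK$. Setting all coordinates except the first to zero changes each output of a network by at most $2\delta\nu(\theta)$. Hence $\|(I-\Pi_0)\hz\|\le2n^{1/4}\nu(\hth)$. Since $\Pi_0f=f$ and $\Pi_1\hz=\hz$, inequality \eqref{eq:basic} gives
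\[
J_f(\hth)\le1+\|\Pi_0\ve\|\,\|\hz-f\|+2n^{1/4}\|\Pi_1\ve\|\,\nu(\hth).
\]
If $\|\Pi_1\ve\|\le n^{1/8}/4$, this implies $J_f(\hth)\le C(1+\|\Pi_0\ve\|^2)$. The complementary event has probability at most $\exp(-cn^{1/4})$, and \eqref{eq:basic} always gives $J_f(\hth)\le C(1+\|\Pi_1\ve\|^2)$. Therefore $R(m)\le Cs/n$ and $\E\nu(\hth)^2\le C$.

\emph{Step 3: a network of width $5\ell$ that fits the noise.}
Let $u_{jk}\in\{0,1\}^n$ indicate the observations with given $(j,k)$. Then $n/(2qK)\le\|u_{jk}\|^2\le2n/(qK)$, and the variables $\langle\ve,u_{jk}\rangle/\|u_{jk}\|$ are independent standard Gaussians. Each exceeds $h=(\log n/30)^{1/2}$ with probability at least $cn^{-1/60}/\sqrt{\log n}$. By Chernoff's bound, with probability tending to one, for every $j$ there are distinct indices $k_{1j},\dots,k_{\ell j}$ at which this happens. On this event, put
\[
u=b\sum_{i\le\ell}\sum_{j\le q}u_{jk_{ij}},\qquad b=\frac h4\sqrt{\frac{qK}n}.
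\]
Then, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:gain}
\langle\ve,u\rangle-\tfrac12\|u\|^2\ge q\ell h^2\Bigl(\frac1{4\sqrt2}-\frac1{16}\Bigr)\ge c_0sL.
\end{equation}

To represent $u$, let $\Lambda(x)=\sigma(x+1)-2\sigma(x)+\sigma(x-1)$ and
\[
p_i=\frac K\delta\Bigl(0,0,\frac1{k_{i1}},\dots,\frac1{k_{iq}}\Bigr)^T.
\]
At $x=x(t,j,k)$ we have $K(p_i^Tx-1)=K(k-k_{ij})/k_{ij}$. The value of $\Lambda$ at this number is one if $k=k_{ij}$ and zero otherwise. Thus $u$ is the output of $b\sum_i\Lambda(K(p_i^Tx-1))$, a network with $3\ell$ units and norm at most
\[
12\ell bK^2\sqrt q/\delta=3\ell hqK^{5/2}n^{-1/4}\le1.
\]
Adding the two units of $f^*$, we obtain $\theta'\in\Theta_{5\ell}$ with $z(\theta')=f+u$ and $\nu(\theta')\le3$.

\emph{Step 4: no penalty works at width $5\ell$.}
Let $\eta\in(0,0.04]$ be a small absolute constant. By Lemma~\ref{lem:noise} and Chebyshev's inequality, with probability tending to one,
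\begin{equation}\label{eq:event}
|\langle\ve,f\rangle|\le\eta sL,\qquad|\langle\ve,z(\theta)-f\rangle|\le C\sqrt{sL}\,\|z(\theta)-f\|\quad\text{for all }\theta\in\Theta_{5\ell}.
\end{equation}
Work on the event that \eqref{eq:gain} and \eqref{eq:event} hold. Suppose that, for some $\tau>0$, a minimizer $\hth\in\Theta_{5\ell}$ has $\|\hz-f\|^2\le\eta sL$. Then $\|g(\cdot;\hth)-f^*\|_2\le0.3a$.

Let $g_0$ be obtained from $g(\cdot;\hth)$ by setting the second input coordinate to zero. For fixed $(j,k)$, it is a piecewise linear function of $t$ with at most $5\ell$ kinks. It is therefore affine on at least $15\ell$ of the $20\ell$ consecutive triples that partition $\{1,\dots,s\}$. On each triple the second difference of $f^*$ is $\pm4a$, so the squared errors of an affine function sum to at least $16a^2/6$. It follows that $\|g_0-f^*\|_2\ge\sqrt{2/3}\,a>0.8a$. Since $|g_0-g(\cdot;\hth)|\le a\nu(\hth)$ on the support of $\mu$, we conclude that $\nu(\hth)\ge1/2$.

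Stationarity under a common rescaling of the output weights gives $\tau\nu(\hth)=\langle y-\hz,\hz\rangle$. By \eqref{eq:event},
\[
\frac\tau2\le\langle\ve,f\rangle+\langle\ve,\hz-f\rangle+\langle f-\hz,f\rangle\le C\sqrt\eta\,sL.
\]
Now compare $\hth$ with $\theta'$ in \eqref{eq:basic} and use \eqref{eq:gain}:
\[
c_0sL\le3\tau+\langle\ve,\hz-f\rangle\le C\sqrt\eta\,sL.
\]
The constant $C$ does not depend on $\eta$, so this is impossible for small $\eta$. Hence, with probability at least $1/2$, every minimizer for every penalty has $\|\hz-f\|^2>\eta sL$. This proves the lower bound at width $5\ell$, however $\lambda$ is chosen.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008gradient}
Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, Basel.

\bibitem[Bach(2017)]{bach2017breaking}
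Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} \textbf{18} 1--53.

\bibitem[Bansal(2019)]{bansal2019generalization}
Bansal, N. (2019). On a generalization of iterated and randomized rounding. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}.

\bibitem[Barron(1993)]{barron1993universal}
Barron, A.~R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory} \textbf{39} 930--945.

\bibitem[Barron(1994)]{barron1994approximation}
Barron, A.~R. (1994). Approximation and estimation bounds for artificial neural networks. \emph{Mach. Learn.} \textbf{14} 115--133.

\bibitem[Belkin et~al.(2019)]{belkin2019reconciling}
Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc. Natl. Acad. Sci. USA} \textbf{116} 15849--15854.

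\bibitem[Bellec(2025)]{bellec2025lasso}
Bellec, P.~C. (2025). The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime. arXiv:2501.02601.

\bibitem[Bellec and Zhang(2021)]{bellec2021second}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} \textbf{49} 1864--1903.

\bibitem[Brascamp et~al.(1974)]{brascamp1974general}
Brascamp, H.~J., Lieb, E.~H. and Luttinger, J.~M. (1974). A general rearrangement inequality for multiple integrals. \emph{J. Funct. Anal.} \textbf{17} 227--237.

\bibitem[Chen et~al.(2021)]{chen2021multiple}
Chen, L., Min, Y., Belkin, M. and Karbasi, A. (2021). Multiple descent: Design your own generalization curve. In \emph{Advances in Neural Information Processing Systems} \textbf{34}.

\bibitem[Ewald and Schneider(2020)]{ewald2020distribution}
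Ewald, K. and Schneider, U. (2020). On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. \emph{Electron. J. Stat.} \textbf{14} 944--969.

\bibitem[Hastie et~al.(2022)]{hastie2022surprises}
Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R.~J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} \textbf{50} 949--986.

\bibitem[Haviv and Regev(2017)]{haviv2017restricted}
Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}. Lecture Notes in Math. \textbf{2169}. Springer, Cham.

\bibitem[Liang et~al.(2026)]{liang2026implicit}
Liang, S., Jacobs, T. and Mont\'ufar, G. (2026). Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613.

\bibitem[Livshyts et~al.(2016)]{livshyts2016sharp}
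Livshyts, G., Paouris, G. and Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. \emph{Israel J. Math.} \textbf{216} 877--889.

\bibitem[McCann(1997)]{mccann1997convexity}
McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} \textbf{128} 153--179.

\bibitem[Mei and Montanari(2022)]{mei2022generalization}
Mei, S. and Montanari, A. (2022). The generalization error of random features regression: Precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.} \textbf{75} 667--766.

\bibitem[Nakkiran et~al.(2021)]{nakkiran2021optimal}
Nakkiran, P., Venkat, P., Kakade, S. and Ma, T. (2021). Optimal regularization can mitigate double descent. In \emph{International Conference on Learning Representations}.

\bibitem[Neyshabur et~al.(2015)]{neyshabur2015search}
Neyshabur, B., Tomioka, R. and Srebro, N. (2015). In search of the real inductive bias: On the role of implicit regularization in deep learning. In \emph{International Conference on Learning Representations, Workshop Track}.

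\bibitem[Pathak and Ma(2024)]{pathak2024design}
Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

\bibitem[Poon and Peyr\'e(2019)]{poon2019degrees}
Poon, C. and Peyr\'e, G. (2019). Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577.

\bibitem[Rudelson and Vershynin(2015)]{rudelson2015small}
Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} \textbf{2015} 9594--9617.

\bibitem[Srebro et~al.(2010)]{srebro2010smoothness}
Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems} \textbf{23}.

\bibitem[Tibshirani and Taylor(2012)]{tibshirani2012degrees}
Tibshirani, R.~J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} \textbf{40} 1198--1232.

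\bibitem[Wang and Lin(2021)]{wang2021nonasymptotic}
Wang, H. and Lin, W. (2021). Nonasymptotic theory for two-layer neural networks: Beyond the bias--variance trade-off. arXiv:2106.04795.

\bibitem[Yang and Zhou(2024)]{yang2024nonparametric}
Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{J. Mach. Learn. Res.} \textbf{25}.

\bibitem[Yu(2025)]{yu2025double}
Yu, H. (2025). The mathematical theory of double descent as shrinkage, not overfitting: Matching bounds for path-regularized multilayer neural networks. arXiv:2503.02129.

\bibitem[Zhou(2014)]{zhou2014monte}
Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.} \textbf{109} 1495--1516.

\bibitem[Zou et~al.(2007)]{zou2007degrees}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.} \textbf{35} 2173--2192.

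\end{thebibliography}
\end{document}
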